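# Conditional Bootstrap Estimate of Kullback-Leibler Information and Second Order Efficient Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

AIC and its bootstrap versions correct the bias of the maximum log likelihood, but their fluctuation can run opposite to that of the Kullback-Leibler information they estimate. We determine how far this paradox can be removed for nested normal regression models with known error variance, when the best order $K$ tends to infinity. The standardized coefficients are assumed independent, with a distribution which varies smoothly with the index and satisfies moment and crossing conditions. Fixed, polynomially decreasing coefficients are a special case.

We find the smallest expected excess of Kullback-Leibler information over the best fitted model that any selection procedure can achieve. Asymptotically it is an explicit multiple of $K^{1/3}$, determined by the slope of the variance profile, a fourth moment and a Fisher information for scale. AIC never attains this bound. Its excess is always at least 1.05 times the bound, 1.53 times for normal coefficients, and 6.59 times for coefficients of fixed size and arbitrary sign. A conditional bootstrap attains the bound without knowledge of $K$ or of the distribution. The bound vanishes exactly when the distribution at the best order is degenerate. For every fixed coefficient vector, the risk of the new procedure is within $O((1+R)^{2/5})$ of that of AIC, where $R$ is the risk of the best fixed model.

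**Key Words and Phrases:** Kullback-Leibler Information, Paradox of AIC, Bootstrap, Second Order Efficiency, Empirical Bayes, Cube Root Asymptotics

## 1 Introduction

An information criterion is meant to find the fitted model closest to the truth in Kullback-Leibler information. This distance is a random variable, so a good criterion should follow its fluctuation as well as its mean. We study this requirement in regression.

Let $\mathbf y$ be an $n$ dimensional normal vector with unknown mean and identity covariance matrix. Suppose that $n$ linearly independent regressors are given in a fixed order, and let $M_k$, $0\le k\le n$, be the model which uses the first $k$. After orthonormalizing the regressors, we observe
$$X_j=\theta_j+Z_j,\qquad j=1,\dots,n,$$
where the $Z_j$ are independent standard normal. The Kullback-Leibler information from the truth to the maximum likelihood fit of $M_k$ is
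$$I(k)=\frac12\Big(\sum_{j\le k}Z_j^2+\sum_{j>k}\theta_j^2\Big).$$
We therefore wish to maximize
$$T(k)=2\{I(0)-I(k)\}=\sum_{j\le k}(\theta_j^2-Z_j^2)=\sum_{j\le k}(X_j^2-2X_jZ_j).\tag{1.1}$$
AIC (Akaike (1973)) replaces $X_jZ_j$ by its mean 1. It selects the maximizer $k_A$ of
$$A(k)=\sum_{j\le k}(X_j^2-2).\tag{1.2}$$
Ties are broken in favor of the smaller model throughout.

If the coefficients between two models vanish, the differences of $A$ and of $T$ have correlation $-1$. This is the *paradox of AIC* of Shimizu (1978). Shibata (1995) asked whether bootstrapping removes it. He found that five bootstrap corrections, including those of Efron (1986) and of Cavanaugh and Shumway (1997), are asymptotically equivalent and do not remove it. He left open whether a bootstrap estimate of another kind does.

In our setting, with resampling from $N(\mathbf y,I_n)$, each of the five corrections equals $-k$ up to a constant, so all of them select $k_A$. More generally, by completeness of the normal family, differences of $A$ are the only exactly unbiased estimates of the expected differences of $T$.

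What the paradox costs is measured by the *regret* of a selection $\hat k$,
$$\operatorname{Reg}(\hat k)=\mathrm E\Big\{\max_kT(k)-T(\hat k)\Big\}=2\,\mathrm E\Big\{I(\hat k)-\min_kI(k)\Big\}.\tag{1.3}$$
When the best order tends to infinity, AIC is efficient to first order (Shibata (1981), Li (1987); see Jirak and Köstenberger (2024) for recent results on autoregression). Kneip (1994) bounded the excess loss by the order of the square root of the risk. Such results do not separate AIC from other first order efficient procedures.

A second order theory exists for kernel bandwidths, where the criterion is smooth in its argument (Hall and Marron (1987), Hall and Johnstone (1992)). For the order of a series, Maillard (2021) approximated hold-out and incomplete $V$-fold criteria by a convex function plus a Brownian motion, and left second order optimality to future work. We know of no published sharp bound for (1.3) over all selection procedures.

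In this paper we obtain such a bound and attain it, when the best order grows and the coefficients are independent with a smoothly varying distribution. Theorem 1 gives the bound, together with a bound on the correlation of any estimate with $T$. Theorem 2 shows that AIC always misses the bound by a fixed factor. Theorem 4 shows that it is attained by taking the bootstrap expectation *conditionally on the resampled coefficient being equal to the observed one*. Theorem 3 shows that this modification is harmless when the assumptions fail. Thus we answer Shibata's question in the regime of his efficiency theorem. We do not treat models of fixed dimension.

Several ingredients are borrowed. The use of a posterior mean to estimate a random loss goes back to Johnstone (1988); see Fourdrinier and Wells (2012). We compute it by Tweedie's formula (Robbins (1956)) with a kernel estimate, as in Brown and Greenshtein (2009). The small perturbation is that of Breiman (1992), and the limit theory is the cube root asymptotics of Kim and Pollard (1990). Random coefficients were used to study the choice of a truncation point by Bauer and Reiss (2008).

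Zhang (2005) showed that unbiased estimates of sums like (1.1) are efficient when the mixing distribution must be learned from the summands themselves. Improvement is possible here because only about $K^{2/3}$ summands matter for the selection, while their distribution can be learned from many more.

## 2 A Bound for All Selection Procedures

Let $\{G_t;\ t>0\}$ be a fixed family of distributions with finite second moments $v(t)$. Let $K=K_n\to\infty$ with $K\le n/2$, and put $k_0=\lfloor K\rfloor$. The letters $c$ and $C$ denote positive constants which do not depend on $n$.

**Assumption 1**

The $\theta_j$ are independent of each other and of the errors, and $\theta_j$ has distribution $G_{j/K}$. Moreover:

(i). $G_t$ converges weakly to $G=G_1$ as $t\to1$, $v(1)=1$, and $v'(1)=-b<0$.

(ii). For $t\ge1/2$, the eighth moments of $G_t$ are bounded and $\operatorname{sign}(1-t)\{v(t)-1\}\ge c\min(|t-1|,1)$.

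(iii). For some $L$ and all $t<1/2$, $\int\min(\theta^2,L)\,dG_t\ge1+c$.

A regressor is worth including on average when $v>1$. The assumption says that $v$ crosses 1 once, so that $k_0$ is the best fixed order. The first coefficients may be arbitrarily large.

The basic case is $\theta_j=\sqrt n\,\beta_j$ with $\beta_j=Bj^{-a}\xi_j$, where $a>1/2$ and the $\xi_j$ are independent with a common distribution $G$, $\mathrm E\xi_j^2=1$ and $\mathrm E\xi_j^8<\infty$. Then
$$\theta_j=(j/K)^{-a}\xi_j,\qquad K=(nB^2)^{1/(2a)},\qquad b=2a.\tag{2.1}$$
The $\xi_j$ may be constant. Expectations include the distribution of the coefficients unless we write $\mathrm E_\theta$.

Let $\phi$ be the standard normal density, $f_t=\phi*G_t$ and $f=f_1$. For $X=\theta+Z$ with $\theta\sim G$, Tweedie's formula gives
$$q(x)=\mathrm E(XZ\mid X=x)=-x\frac{f'(x)}{f(x)},\qquad h(x)=\mathrm E(\theta^2-Z^2\mid X=x)=x^2-2q(x).$$
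Define
$$\kappa=\operatorname{Var}\theta^2,\qquad J=\operatorname{Var}q(X)=\int\Big(1+x\frac{f'(x)}{f(x)}\Big)^2f(x)\,dx.$$
Thus $J$ is the Fisher information for scale of $f$. Since $\operatorname{Var}(XZ)=3$,
$$V=\operatorname{Var}(\theta^2-Z^2)=\kappa+2,\qquad U=\operatorname{Var}h(X)=V-4(3-J).\tag{2.2}$$

The two extreme values of $U$ are easily identified. We have $U=0$ exactly when $f'/f=-x/2$, that is, when $G=N(0,1)$. We also have $3-J=\mathrm E\{X^2\operatorname{Var}(\theta\mid X)\}$, and every posterior distribution is equivalent to $G$. Hence $U=V$ exactly when $G$ is degenerate.

We shall need a bound on $q$. By Jensen's inequality, as in Jiang and Zhang (2009), and by $\mathrm P(\theta^2\le2)\ge1/2$,
$$e^{(f'/f)^2(x)/2}\le\mathrm E(e^{Z^2/2}\mid X=x)=\frac1{\sqrt{2\pi}f(x)}\le2e^{(|x|+\sqrt2)^2/2}.$$
Therefore $|f'/f|\le|x|+2$ and
$$|q(x)|\le2x^2+1.\tag{2.3}$$

For a process $P(k)$, write $P^\circ(k)=P(k)-P(k_0)$. We call $P$, defined on an interval of integers containing $k_0$, a *regular walk* if its increments $Y_j=P(j)-P(j-1)$ are independent and
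$$\mathrm EY_j^4\le C,\qquad \operatorname{sign}(K-j)\,\mathrm EY_j\ge c\min(|j/K-1|,1),$$
with $\mathrm EY_j\ge0$ if $j=K$. Put $D(\ell)=\ell\min(\ell/K,1)$.

**Lemma 1**

*Let $P$ be a regular walk, or let $P$ be one of $T$, $A$, $2A-T$ under Assumption 1. Then, for $x\ge1$ and $\ell\ge K^{2/3}$,*
$$\mathrm P\Big\{\max_kP^\circ(k)>xK^{1/3}\Big\}\le Cx^{-3/2},\tag{2.4}$$
$$\mathrm P\Big\{\max_{|k-k_0|\ge\ell}P^\circ(k)>-cD(\ell)\Big\}\le C(K^4\ell^{-6}+\ell^{-2}).\tag{2.5}$$

**Proof**

Let $P$ be regular. Then $\mathrm EP^\circ(k)\le0$ for all $k$, and $\mathrm EP^\circ(k)\le-2cD(\ell)$ for $|k-k_0|\ge\ell\ge2$, with a suitable $c$. By Doob's inequality, the maximum of $|P^\circ-\mathrm EP^\circ|$ over $|k-k_0|\le2\ell$ has fourth moment at most $C\ell^2$. Hence, for $z\ge0$,
$$\mathrm P\Big\{\max_{\ell\le|k-k_0|<2\ell}P^\circ(k)>z-cD(\ell)\Big\}\le\frac{C\ell^2}{\{z+D(\ell)\}^4}.$$
Taking $z=0$ and summing over $\ell,2\ell,4\ell,\dots$ gives (2.5).

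For (2.4), take $z=xK^{1/3}$. The right hand side is at most
$$C\ell^2z^{-3/2}D(\ell)^{-5/2}\le Cz^{-3/2}(K^{5/2}\ell^{-3}+\ell^{-1/2}).$$
Its sum over $\ell=2^iK^{2/3}$, $i\ge0$, is at most $Cx^{-3/2}$. The range $|k-k_0|<K^{2/3}$ contributes at most $Cx^{-4}$.

The three named processes have increments
$$Y_j=\theta_j^2+2\lambda\theta_jZ_j+(2\lambda-1)Z_j^2-2\lambda,\qquad\lambda=0,1,2,$$
with mean $v(j/K)-1$. Only the indices $j<K/2$ can violate regularity. For these, replace $Y_j$ by
$$\tilde Y_j=(1-\epsilon)\min(\theta_j^2,L)+(2\lambda-1)Z_j^2-2\lambda.$$
For small $\epsilon>0$ the resulting walk $\tilde P$ is regular, by (iii). Also $P^\circ\le\tilde P^\circ+\Lambda$, where
$$\Lambda=\max_k\sum_{k<j<K/2}(-\epsilon\theta_j^2-2\lambda\theta_jZ_j)\ \ge0.$$
The exponential supermartingale inequality, applied backwards in $k$ and conditionally on $\theta$, gives $\mathrm P(\Lambda>z)\le e^{-\epsilon z/8}$. So (2.4) and (2.5) pass from $\tilde P$ to $P$ with changed constants. ∎

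Let $W$ be a two-sided standard Brownian motion, and put
$$c_0=\mathrm E\max_u\{W(u)-u^2/2\},\qquad\gamma_K=c_0(K/b)^{1/3}.$$
The value of $c_0$ is $0.996\ldots$ (Janson, Louchard and Martin-Löf (2010)). We rescale a process by
$$P_K(u)=K^{-1/3}P^\circ(k_0+\lfloor uK^{2/3}\rfloor).$$

**Lemma 2**

*Under Assumption 1, let the $j$th increment of $P$ be a function of $(\theta_j,Z_j)$ with mean $v(j/K)-1$. Suppose that, as $j/K\to1$, its fourth moment is bounded, its variance tends to $V_P$, and its covariance with $\theta_j^2-Z_j^2$ tends to $V_{TP}$.*

*(a). Uniformly on compact sets, $(T_K,P_K)$ converges in distribution to*
$$(T_\infty,P_\infty)(u)=\big(W_T(u)-bu^2/2,\ W_P(u)-bu^2/2\big),$$
*where $(W_T,W_P)$ is a two-sided Brownian motion with variances $V,V_P$ and covariance $V_{TP}$ per unit time.*

*(b). $P_\infty$ has almost surely a unique maximizer $\hat u$, and*
$$\mathrm EP_\infty(\hat u)=c_0b^{-1/3}V_P^{2/3},\qquad\mathrm ET_\infty(\hat u)=c_0b^{-1/3}\,\frac{4V_{TP}-V_P}{3V_P^{1/3}}.\tag{2.6}$$
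*The last expression is read as zero if $V_P=0$.*

*(c). Suppose that $\hat k-k_0=O_p(K^{2/3})$ and that, for every fixed $r$,*
$$P(\hat k)\ge\max_{|k-k_0|\le rK^{2/3}}P(k)-o_p(K^{1/3}).$$
*Then $K^{-1/3}T^\circ(\hat k)$ converges in distribution to $T_\infty(\hat u)$.*

**Proof**

By (i), the means of $T_K(u)$ and $P_K(u)$ converge to $-bu^2/2$ uniformly on compact sets. The fourth moment bound gives Lyapunov's condition. Part (a) is then the invariance principle for independent summands.

If $V_P=0$, then $\hat u=0$ and (b) is clear. Otherwise uniqueness follows from Lemma 2.6 of Kim and Pollard (1990): a continuous Gaussian process whose increments all have positive variance attains its supremum at no more than one point, almost surely. Brownian scaling gives
$$m(\sigma,b):=\mathrm E\max_u\{\sigma W(u)-bu^2/2\}=c_0\sigma^{4/3}b^{-1/3},$$
which proves the first formula.

The function $m$ is the expectation of a maximum of linear functions of $(\sigma,b)$. Hence $(\mathrm EW(\hat u),-\mathrm E\hat u^2/2)$ is a subgradient of $m$, and so equals its gradient. With $\sigma^2=V_P$ we obtain
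$$\mathrm EW_P(\hat u)=4m/3,\qquad\mathrm E\,b\hat u^2/2=m/3.$$
This identity is known; see Janson (2013). Now $W_T$ is the sum of $(V_{TP}/V_P)W_P$ and a Brownian motion independent of $W_P$. The second formula follows.

For (c), the triple $(T_K,P_K,(\hat k-k_0)K^{-2/3})$ is tight. In any weak limit, the third component maximizes $P_\infty$, so it equals $\hat u$. The conclusion follows from the continuity of $T_\infty$. ∎

**Theorem 1**

*Under Assumption 1, every sequence of selections $\hat k$ satisfies*
$$\liminf_{n\to\infty}\frac{\operatorname{Reg}(\hat k)}{\gamma_K}\ \ge\ \rho_*:=V^{2/3}-U^{2/3}.\tag{2.7}$$
*The selections may be randomized and may use knowledge of $K$ and $\{G_t\}$. The fixed order $k_0$ has $\operatorname{Reg}(k_0)/\gamma_K\to V^{2/3}$.*

*Furthermore, let $k<k'$ both be $K+o(K)$, and let $S$ be any statistic with finite positive variance. Then*
$$\limsup_{n\to\infty}|\operatorname{Corr}(S,\,T(k')-T(k))|\le(U/V)^{1/2}.\tag{2.8}$$

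**Proof**

By (2.4), $K^{-1/3}\max T^\circ$ is uniformly integrable. By (2.5),
$$\lim_{r\to\infty}\limsup_{n\to\infty}K^{-1/3}\,\mathrm E\Big(\max_{|k-k_0|>rK^{2/3}}T^\circ(k)\Big)_+=0.\tag{2.9}$$
Lemma 2 with $P=T$ now gives
$$\mathrm E\max_kT^\circ(k)=\gamma_K\{V^{2/3}+o(1)\}.\tag{2.10}$$
This is the assertion about $k_0$.

Put $H(k)=\mathrm E\{T(k)\mid X_1,\dots,X_n\}$. By independence, its $j$th increment is $h_{j/K}(X_j)$, where $h_t(x)=x^2+2xf_t'(x)/f_t(x)$. By Jensen's inequality and (ii), these increments have bounded fourth moments for $j\ge K/2$. By (i), $f_t\to f$ and $h_t\to h$ uniformly on compact sets. Hence the variance of the increment tends to $U$ as $j/K\to1$, and so does its covariance with $\theta_j^2-Z_j^2$. Lemma 2 therefore applies to $H$.

Over any set of indices, the maximum of $H^\circ$ is at most the conditional expectation of the maximum of $T^\circ$. Thus $K^{-1/3}\max H^\circ$ is uniformly integrable, and (2.9) holds for $H$ as well. It follows that, for every selection,
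$$\mathrm ET^\circ(\hat k)=\mathrm EH^\circ(\hat k)\le\mathrm E\max_kH^\circ(k)=\gamma_K\{U^{2/3}+o(1)\}.$$
Together with (2.10), this proves (2.7).

Finally, $S$ has the same covariance with $T(k')-T(k)$ as with $H(k')-H(k)$. The ratio of the variances of the latter and the former tends to $U/V$. So (2.8) follows from the Cauchy-Schwarz inequality. ∎

**Theorem 2**

*Under Assumption 1,*
$$\frac{\operatorname{Reg}(k_A)}{\gamma_K}\to\rho_A:=(\kappa+2)^{2/3}+\frac{14/3-\kappa}{(\kappa+6)^{1/3}}.$$
*For every $G$ we have $\rho_A>0$ and*
$$\rho_*\le\Big\{1-\frac1{9(\pi-1)}\Big\}\rho_A.\tag{2.11}$$
*In particular $\rho_A>1.05\,\rho_*$.*

**Proof**

Lemma 2 applies to $P=A$ with $V_P=\kappa+6$ and $V_{TP}=\kappa-2$. By (2.5), $k_A-k_0=O_p(K^{2/3})$. Since $A^\circ(k_A)\ge0$,
$$-\max_k(2A-T)^\circ(k)\le T^\circ(k_A)\le\max_kT^\circ(k).$$
Hence $K^{-1/3}T^\circ(k_A)$ is uniformly integrable by (2.4). The limit of the regret follows from Lemma 2(c), (2.6) and (2.10).

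To prove (2.11), put $s=\kappa+6$ and $z=8/s\in(0,4/3]$. From (2.2),
$$s^{-2/3}\rho_A=(1-z/2)^{2/3}-1+4z/3\le z,$$
$$s^{-2/3}(\rho_A-\rho_*)=F(z,J):=(1-2z+Jz/2)^{2/3}-1+4z/3.$$
Let $z_0=1/\{2(\pi-1)\}$. It suffices to show that $F(z,J)\ge2z_0z/9$.

For $\psi(x)=x^2$ or $|x|$, normal integration by parts gives $\operatorname{Cov}(\psi(X),q(X))=\mathrm EX\psi'(X)$. Therefore
$$J\ge\frac{\{\mathrm EX\psi'(X)\}^2}{\operatorname{Var}\psi(X)}.$$
The first choice of $\psi$ gives $J\ge16/s=2z$. The second gives $J\ge2z_0$, because $\mathrm EX^2=2$ and $(\mathrm E|X|)^2\ge2/\pi$.

The function $F(z,2z)=|1-z|^{4/3}-1+4z/3$ vanishes with its derivative at 0. Its second derivative is at least $4/9$ almost everywhere on $[0,2]$. So $F(z,2z)\ge2z^2/9$, which settles the case $z\ge z_0$.

For $z\le z_0$, the function $F(\cdot,2z_0)$ is concave and vanishes at 0. Hence
$$F(z,J)\ge F(z,2z_0)\ge\frac z{z_0}F(z_0,2z_0)\ge\frac{2z_0z}9.\qquad∎$$

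The limiting correlation of the differences of $A$ and $T$ near the best order is
$$\frac{\kappa-2}{\sqrt{(\kappa+2)(\kappa+6)}}.$$
So the paradox persists in high dimension whenever $G$ has a smaller fourth moment than $N(0,1)$. Also, AIC does worse than the fixed order $k_0$ whenever $\kappa<14/3$.

## 3 Correction by Conditional Bootstrapping

The proof of Theorem 1 suggests replacing $X_jZ_j$ in (1.1) by $q(X_j)$ instead of by 1. Both replacements have bootstrap versions.

Draw an index $i^*$ uniformly from a set $\mathcal P$ of indices, and let $X^*=X_{i^*}+\eta Z^*$ with an independent standard normal $Z^*$. The ordinary bootstrap penalty is
$$\eta^{-2}\,\mathrm E_*\{X^*(X^*-X_{i^*})\}=1,$$
which gives AIC. The conditional bootstrap penalty is
$$\eta^{-2}\,\mathrm E_*\{X^*(X^*-X_{i^*})\mid X^*=x\}=-x\frac{\hat f'(x)}{\hat f(x)},\qquad\hat f(x)=\frac1{|\mathcal P|\eta}\sum_{i\in\mathcal P}\phi\Big(\frac{x-X_i}\eta\Big).\tag{3.1}$$

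This penalty cannot be used as it stands. An error of order $K^{-1/3}$ in its mean would change the regret at the order we are studying. We therefore subtract a moving average, which keeps the trend of AIC and changes only its fluctuation. The procedure is as follows.

1. Compute $k_A$ and put $\nu=\lfloor k_A^{1/10}\rfloor$. If $\nu<2$ or $k_A+\nu^7+\nu^8>n$, put $k_B=k_A$ and stop.

2. Take $\eta=1/\nu$ and $\mathcal P=\{i;\ \nu^{10}-2\nu^9<i\le\nu^{10}-\nu^9\}$. Let $\hat q(x)$ be (3.1) truncated at $\pm(2x^2+1)$. Let $\bar q_j$ be the average of $\hat q(X_i)$ over $|i-j|\le\nu^8$.

3. For $|k-k_A|\le\nu^7$, define
$$B(k)=A(k)-2\sum_{j=k_A-\nu^7+1}^{k}\{\hat q(X_j)-\bar q_j\}.\tag{3.2}$$
Let $k_B$ maximize $B$ over
$$\mathcal K=\{k;\ |k-k_A|\le\nu^7,\ A(k)\ge A(k_A)-\nu^4\}.$$

The procedure uses neither $K$ nor $\{G_t\}$. The rounding in step 1 and the particular exponents are chosen to simplify the proofs.

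Our first result on $k_B$ needs no assumption on the coefficients.

**Theorem 3**

*For any $n$ and any fixed $\theta\in\mathbb R^n$, let $R=\min_k\mathrm E_\theta\,2I(k)=\min_k(k+\sum_{j>k}\theta_j^2)$. Then, with an absolute constant $C$,*
$$\mathrm E_\theta|I(k_B)-I(k_A)|\le C(1+R)^{2/5}.$$

**Proof**

Let $\Gamma$ be the smallest number, not less than 1, such that
$$\Big|\sum_{j\in\mathcal J}\theta_jZ_j\Big|\le\Gamma l^{1/40}\|\theta_{\mathcal J}\|,\qquad\Big|\sum_{j\in\mathcal J}(Z_j^2-1)\Big|\le\Gamma l^{1/40}|\mathcal J|^{1/2}$$
for every $l$ and every interval $\mathcal J$ of indices with right end point $l$. The normalized sums have bounded moments of every order, and there are $l$ such intervals. Hence, for $p>80$,
$$\mathrm E_\theta\Gamma^p\le1+C_p\sum_ll^{1-p/40}<\infty,$$
uniformly in $\theta$ and $n$.

Suppose $k_B\ne k_A$, and let $\mathcal J$ be the interval of indices between them. Then
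$$|\mathcal J|\le\nu^7,\qquad l^{1/40}\le C\nu^{1/4},\qquad\Big|\sum_{j\in\mathcal J}(X_j^2-2)\Big|\le\nu^4.$$
Thus $\|X_{\mathcal J}\|^2\le3\nu^7$ and $\|Z_{\mathcal J}\|^2\le C\Gamma\nu^7$, so that $\|\theta_{\mathcal J}\|\le C\Gamma^{1/2}\nu^{7/2}$. Summing the identity
$$\theta_j^2-Z_j^2=(X_j^2-2)-2\theta_jZ_j-2(Z_j^2-1)$$
over $\mathcal J$, we obtain
$$|T(k_B)-T(k_A)|\le C\Gamma^2k_A^{2/5}.\tag{3.3}$$

Let $k_R$ attain $R$. If $k_A>k_R$, then $\sum_{k_R<j\le k_A}(X_j^2-2)\ge0$. Since $X_j^2\le3\theta_j^2+\frac32Z_j^2$, we have in all cases
$$k_A\le12R+4\max_{k\ge k_R}\sum_{k_R<j\le k}\Big(\frac32Z_j^2-\frac74\Big).$$
The last maximum is that of a random walk with negative drift and finite variance, so its mean is bounded. Hence $\mathrm E_\theta k_A\le C(1+R)$. Hölder's inequality applied to (3.3) completes the proof. ∎

So $k_B$ inherits the first order efficiency of AIC whenever $R\to\infty$. For second order efficiency, the moving average must reproduce the mean of $\hat q(X_j)$. This requires some smoothness in $t$.

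**Assumption 2**

For all $t$ in a neighborhood of 1 and all small $s$,
$$\int(1+x^2)\,|f_{t+s}(x)+f_{t-s}(x)-2f_t(x)|\,dx\le Cs^2.$$

This holds in the case (2.1), as is seen by differentiating $f_t(x)=\mathrm E\,\phi(x-t^{-a}\xi)$ twice in $t$. It also holds for finite mixtures of such families with twice continuously differentiable weights.

**Theorem 4**

*Under Assumptions 1 and 2,*
$$\frac{\operatorname{Reg}(k_B)}{\gamma_K}\to\rho_*.$$
*Moreover, $(T_K,B_K)$ converges to the limit in Lemma 2(a) with $V_P=V_{TP}=U$. If $U>0$, the correlation in this limit is $(U/V)^{1/2}$, the bound in (2.8).*

**Proof**

Let $E=\{|k_A-k_0|\le K^{7/10}\}$. From (2.5),
$$\mathrm P(E^c)\le CK^{-1/5},\qquad\mathrm Ek_A\le CK.\tag{3.4}$$
On $E$, and for large $n$, the integer $\nu$ takes one of at most two nonrandom values. Both are asymptotic to $K^{1/10}$, and step 1 does not stop. Also $\mathcal K$ is contained in
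$$\mathcal W=\{k;\ |k-k_0|\le3K^{7/10}\}.$$

We first fix one of these values of $\nu$ and define $\hat q$, $\bar q_j$ and the increments of $B$ throughout $\mathcal W$ with that value. We do not condition on $E$ in doing so. The set $\mathcal P$ is disjoint from all indices within $\nu^8$ of $\mathcal W$. Hence $\hat q$ is independent of the variables carrying those indices. Write $\mathrm E'$ for expectation conditional on $(X_i)_{i\in\mathcal P}$.

*Consistency of the penalty.* The variances of $\hat f(x)$ and $\hat f'(x)$ are at most $C\nu^{-9}\eta^{-4}\to0$. The functions $f_t$ and $f_t'$ are Lipschitz uniformly in $t$, and $i/K\to1$ uniformly over $\mathcal P$. So the means of $\hat f(x)$ and $\hat f'(x)$ tend to $f(x)>0$ and $f'(x)$. By (2.3), $\hat q(x)\to q(x)$ in probability for every $x$.

For any $r\ge1$, the truncation, the bound $f_t\le1$ and the eighth moment condition give
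$$\delta^2:=\max_{j\in\mathcal W}\mathrm E'\{\hat q(X_j)-q(X_j)\}^2\le\int_{-r}^r(\hat q-q)^2dx+Cr^{-4}.$$
By bounded convergence, $\mathrm E\delta^2\to0$.

*Effect of the moving average.* Put $\mu_j=\mathrm E'\hat q(X_j)$, and let $\bar\mu_j$ be its average over $|i-j|\le\nu^8$. For $j\in\mathcal W$, Assumption 2 and independence give, respectively,
$$|\mu_j-\bar\mu_j|\le C(\nu^8/K)^2\le CK^{-2/5},\qquad\mathrm E'|\bar q_j-\bar\mu_j|\le C\nu^{-4}\le CK^{-2/5}.$$
Let $\tilde B$ be the process on $\mathcal W$ with increments $X_j^2-2-2\{\hat q(X_j)-\mu_j\}$. Summing the two bounds over $\mathcal W$, we get
$$\Delta:=\max_{k\in\mathcal W}|B^\circ(k)-\tilde B^\circ(k)|,\qquad\mathrm E\Delta\le CK^{3/10}=o(K^{1/3}).\tag{3.5}$$

Conditionally on $(X_i)_{i\in\mathcal P}$, the processes $\tilde B$, $2\tilde B-T$ and $2A-\tilde B$ are regular walks on $\mathcal W$, with nonrandom constants. Indeed, their increments have mean $v(j/K)-1$ and are bounded by $C(1+\theta_j^2+Z_j^2)$.

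*Convergence in distribution.* Let $P$ have increments
$$h(X_j)-\mathrm Eh(X_j)+v(j/K)-1=X_j^2-2-2\{q(X_j)-\mathrm Eq(X_j)\}.$$
The function $h$ is continuous and of at most quadratic growth. By (i) and (ii), Lemma 2 applies to $P$ with $V_P=V_{TP}=U$. By Doob's inequality,
$$\mathrm E\max_{|k-k_0|\le rK^{2/3}}|\tilde B^\circ(k)-P^\circ(k)|^2\le CrK^{2/3}\,\mathrm E\delta^2=o(K^{2/3}).$$
With (3.5), this shows that $B_K-P_K\to0$ in probability, uniformly on compact sets. Since this holds for both nonrandom values of $\nu$, it holds for the value actually used. This proves the assertion about $(T_K,B_K)$.

Fix $r$. We have $k_A-k_0=O_p(K^{2/3})=o_p(\nu^7)$. By (2.4) and Lemma 2(a),
$$A(k_A)-\min_{|k-k_0|\le rK^{2/3}}A(k)=O_p(K^{1/3})=o_p(\nu^4).$$
So, with probability tending to one, $\mathcal K$ contains every $k$ with $|k-k_0|\le rK^{2/3}$. In particular it contains $k_0$, and then $\tilde B^\circ(k_B)\ge-\Delta$.

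Applying (2.5) to $\tilde B$, we find $k_B-k_0=O_p(K^{2/3})$. The conditions of Lemma 2(c) now hold for $P$ and $k_B$. Thus $K^{-1/3}T^\circ(k_B)$ converges in distribution to a variable whose mean, by (2.6), is $c_0b^{-1/3}U^{2/3}$.

*Convergence of the mean.* On $E$, the fact that $k_A\in\mathcal K$ gives $\tilde B^\circ(k_B)\ge\tilde B^\circ(k_A)-2\Delta$. The fact that $A^\circ(k_A)\ge0$ gives $-\tilde B^\circ(k_A)\le\max_{\mathcal W}(2A-\tilde B)^\circ$. Therefore
$$-T^\circ(k_B)\le\max_{\mathcal W}(2\tilde B-T)^\circ+2\max_{\mathcal W}(2A-\tilde B)^\circ+4\Delta.$$
The right hand side is nonnegative, and we may bound it by its sum over the two values of $\nu$. Also $T^\circ(k_B)\le\max T^\circ$. By (2.4) and (3.5), $K^{-1/3}T^\circ(k_B)1_E$ is uniformly integrable.

On $E^c$ we use (3.3), (3.4) and Hölder's inequality:
$$\mathrm E\{|T(k_B)-T(k_A)|1_{E^c}\}\le C(\mathrm E\Gamma^{20})^{1/10}(\mathrm Ek_A)^{2/5}\,\mathrm P(E^c)^{1/2}\le CK^{3/10}.$$
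In addition, $\mathrm E\{|T^\circ(k_A)|1_{E^c}\}=o(K^{1/3})$, by the uniform integrability shown in the proof of Theorem 2. Hence $\mathrm ET^\circ(k_B)=\gamma_K\{U^{2/3}+o(1)\}$, and (2.10) completes the proof. ∎

The following examples all concern the case (2.1).

**Example 1**

Let $\beta_j=Bj^{-a}$ be a fixed sequence, so that $\xi_j=1$ and no averaging over coefficients is involved. Then $\kappa=0$, $J=3$ and $U=V=2$. The limiting correlation of AIC with the target is $-1/\sqrt3$, and
$$\rho_A=2^{2/3}+\tfrac{14}3\,6^{-1/3}\approx4.156.$$
The conditional bootstrap has limiting correlation $+1$ and regret $o(K^{1/3})$. Here the paradox disappears completely. By Theorem 1, regret $o(K^{1/3})$ is impossible for any nondegenerate $G$.

**Example 2**

Let $|\beta_j|=Bj^{-a}$, with arbitrary fixed signs. Multiply the $X_j$ by independent random signs before computing $k_B$. This leaves $T$ and $A$ unchanged. For *every* choice of the true signs, the regret then equals the regret under $G=(\delta_{-1}+\delta_1)/2$. For this $G$, $\operatorname{Var}(\theta\mid X)=\operatorname{sech}^2X$, and numerical integration gives
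$$3-J=e^{-1/2}\int x^2\operatorname{sech}(x)\,\phi(x)\,dx\approx0.2661,\qquad U\approx0.936,\qquad\rho_*\approx0.631.$$
The maximum regret over signs is at least the average regret. So Theorems 1 and 4 give the exact minimax result
$$\inf_{\hat k}\ \sup_{\text{signs}}\ \mathrm E_\theta\Big\{\max_kT(k)-T(\hat k)\Big\}=\gamma_K\{\rho_*+o(1)\},$$
and the conditional bootstrap with randomized signs attains it. The regret of AIC is the same as in Example 1 for all signs. It is about 6.59 times the minimax value. The limiting correlation with the target changes from $-0.58$ for AIC to $+0.68$.

**Example 3**

Let $\xi_j$ be standard normal. Then $\kappa=2$, $J=2$, $V=4$ and $U=0$. By (2.8), every estimate is asymptotically uncorrelated with the differences of $T$ near the best order. This is the only $G$ for which no procedure beats the best fixed order by a positive multiple of $K^{1/3}$.

Even here AIC is inefficient:
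$$\frac{\rho_A}{\rho_*}=1+\frac{2^{2/3}}3\approx1.529.$$
In this case $q(x)=x^2/2$, so the conditional penalty cancels the fluctuation of the log likelihood and keeps only its trend.

In summary, under Assumptions 1 and 2, the fraction $U/V$ of the fluctuation of Kullback-Leibler information can be recovered from the data, and no more. An ordinary bootstrap expectation yields a constant penalty and is never second order efficient. A conditional bootstrap expectation recovers the whole fraction and gives the smallest possible regret. These results are asymptotic, and we have not studied the choice of tuning constants for moderate $K$. Unknown error variance, dependent coefficients and general likelihood models remain to be investigated.
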